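# Algebraic Condition Number, Extra Memory and Fourier Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ailon proved that an in-place algorithm with algebraic condition number $\kappa$ speeds up the FFT by at most $O(\sqrt\kappa)$. He asked what happens with extra memory, and whether geometric well conditioning implies some form of algebraic well conditioning. We study both questions with unlimited zero-initialized memory, measuring conditioning only on the map from the input to the machine state.

In this model the two notions separate. Constant geometric condition number permits the Walsh–Hadamard transform in $n(\log n)^{1/2+\varepsilon}$ gates. Algebraic condition number $\kappa$ forces $\Omega(n\log n/(\sqrt\kappa\,\log^4 2\kappa))$ gates, even with constant error, provided the final state has norm at most twice that of the input. If the memory is returned to zero, $\sqrt\kappa$ improves to $\kappa^{1/4}$.

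For exact Walsh–Hadamard algorithms whose constants are powers of a fixed number, we also remove the extra memory, at the price of a polynomial in $\kappa$ and a factor $O(\log 2\kappa)$ in gates per coordinate. For such algorithms, a polylogarithmic bound on the speedup is equivalent to the corresponding bound in Ailon's small-angle problem. We do not prove these conjectured bounds.

## 1 Introduction

The FFT computes the normalized Fourier transform $F$ in $O(n\log n)$ steps. Ailon [1] proved this optimal for in-place plane rotations. When multiplications by constants are added, geometric condition number $\kappa$ permits a speedup of $O(\kappa)$ at most [2]. In [3] he replaced the constants by powers of an indeterminate, defined the *algebraic* condition number from the degrees that arise, and bounded the speedup by $O(\sqrt\kappa)$. He conjectured the following.

**Conjecture 1** [3]. Algebraic condition number $\kappa$ permits a speedup of only $O(\log\kappa)$.

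The results of [3] are for in-place algorithms, and [2] treats extra memory only in a restricted way. Extending the theory to extra memory is left open in [3]. So is the question of a converse to the fact that the algebraic condition number dominates the geometric one.

Two developments from 2026 bear on these questions. First, unrestricted linear circuits for the Walsh–Hadamard transform have size $n(\log n)^{1/2+o(1)}$, and need size $\Omega(n\sqrt{\log n})$ [6, 7]. Second, Ailon [5], following a question in [4], considered the matrix

$$X_\theta(Q)=\begin{pmatrix}\cos\theta\, I&-\sin\theta\, Q^T\\ \sin\theta\, Q&\cos\theta\, I\end{pmatrix}.$$

For Walsh–Hadamard $Q$, he showed that computing it exactly and in place takes $\Omega(\sqrt\theta\,n\log n)$ rotations. He suggested that the true cost is $n\log n/\log(1/\theta)$, as long as this exceeds $n\sqrt{\log n}$.

### 1.1 Our Contribution

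The algebraic lower bound survives extra memory, leftover data and approximation, up to logarithmic factors in $\kappa$ (Theorem 4). The geometric one does not survive extra memory (Theorem 5). Hence, in this model, no converse holds even if the algorithm may be redesigned and slowed down by a small power of $\log n$.

We then show that, for exact Walsh–Hadamard algorithms whose constants are powers of a fixed number, three problems are essentially the same: in-place computation, computation with extra memory, and the small-angle problem (Theorem 6 and Corollary 10).

We fall short of Conjecture 1 itself. The question of a converse for in-place algorithms is also not answered here.

The proof of Theorem 4 borrows from [5] the insertion of a variable at every gate, the Cayley transform and the path count. The argument in [5] has no logarithmic loss, but it treats an exact in-place target. We replace its sign function by a resolvent filter, which tolerates errors and leftover data. Our reductions adapt linear combinations of unitaries [8], rotations in small invariant subspaces [9], and uncomputation [10].

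## 2 Computational Model and Notation

The machine has $N\ge n$ real coordinates. A *rotation* gate applies a $2\times2$ orthogonal matrix to two coordinates. A *constant* gate multiplies one coordinate by some $c>0$. Let $M^{(t)}$ be the product of the first $t$ of the $m$ gates, and let $M=M^{(m)}$. Let $E$ be the inclusion of $\mathbb R^n$ as the first $n$ coordinates. On input $x$, the state at time $t$ is $M^{(t)}Ex$.

An algorithm *computes $Q$ with error $\eta$* if

$$\|E^TME-Q\|\le\eta\qquad\text{and}\qquad\|ME\|\le2 .$$

The second requirement fixes the overall scale, which a condition number does not see. The algorithm is *clean* if its last $N-n$ coordinates end at zero, and *in place* if $N=n$. It is *$\Delta$-integral* if all its constants are integer powers of $\Delta\in(0,1)$.

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_1$ for the trace norm, and $\iota=\sqrt{-1}$. Logarithms are base 2. The Walsh–Hadamard matrix of order $n\ge4$ is $F_n$.

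## 3 Replacing Constant Gates with Phases

Replace every constant $c$ by $c^s$, for a complex variable $s$. The state map becomes a finite sum

$$M^{(t)}(s)E=\sum_\lambda C_\lambda e^{\lambda s}.$$

Let $v_t$ and $d_t$ be the smallest and largest $\lambda$ with $C_\lambda\ne0$.

**Definition 2.** The *algebraic condition number* of the algorithm is $\max_t e^{d_t-v_t}$. Its *geometric condition number* is the maximum over $t$ of the ratio between the extreme singular values of $M^{(t)}E$.

For $N=n$ these are the notions of [3], with the algebraic one in its group-algebra form. The indeterminate there is $z=\Delta^s$.

Each gate is unitary for imaginary $s$, and a gate-by-gate check gives

$$M^{(t)}(-s)^TM^{(t)}(s)=I. \tag{1}$$

The Phragmén–Lindelöf principle in the two half-planes gives

$$\|M^{(t)}(1)E\|\le e^{d_t},\qquad \|M^{(t)}(-1)E\|\le e^{-v_t}. \tag{2}$$

By (1) and (2), the singular values of $M^{(t)}E$ lie in $[e^{v_t},e^{d_t}]$. So the algebraic condition number still dominates the geometric one. Since $\|ME\|\le2$, we also get $e^{v_m}\le2$, and hence

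$$d_m\le\ln(2\kappa) \tag{3}$$

when the algebraic condition number is at most $\kappa$.

**Definition 3.** A circuit of rotations with matrix $U$, on any number of coordinates, is an *$\alpha$-copy of $Q$ with error $\eta$* if $\|E^TUE-\alpha Q\|\le\alpha\eta$.

We can now state the results.

**Theorem 4.** Let $Q$ be an $n\times n$ orthogonal matrix with entries of absolute value at most $\mu\le1/2$. An algorithm that computes $Q$ with error $1/8$ and has algebraic condition number at most $\kappa$ satisfies

$$m=\Omega\!\left(\frac{n\log(1/\mu)}{\sqrt\kappa\,\log^4(2\kappa)}\right).$$

If the algorithm is clean, $\sqrt\kappa$ may be replaced by $\kappa^{1/4}$.

Both $F_n$ and the real representation of the DFT have $\mu\le\sqrt{2/n}$.

**Theorem 5.** For every $\varepsilon>0$, the matrix $F_n$ has an exact clean algorithm with $O_\varepsilon(n(\log n)^{1/2+\varepsilon})$ gates and geometric condition number at most 8.

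In contrast, Theorem 4 shows that a clean algorithm with $n(\log n)^{1-\gamma}$ gates, for fixed $\gamma>0$, has algebraic condition number at least $(\log n)^{4\gamma-o(1)}$.

**Theorem 6.** Fix $\Delta\in(0,1)$, on which the implied constants may depend.

(a) Suppose that an exact $\Delta$-integral algorithm for $F_n$ has $m$ gates and algebraic condition number at most $\kappa$. Then there are a power of two $n'\ge n$ and an angle $\theta=\Theta(1/\kappa)$, $\theta\le\pi/8$, such that $X_\theta(F_{n'})$ is a product of $O\big((n'/n)\,m\log 2\kappa\big)$ rotations on $2n'$ coordinates.

(b) Suppose that $X_\theta(F_n)$ is a product of $m$ rotations, where $0<\theta\le\pi/8$. Then $F_{2n}$ has an exact in-place $\Delta$-integral algorithm with $O(m)$ gates and algebraic condition number $\theta^{-O(1)}$.

All algorithms and copies in these statements have $m\ge n/2$. Indeed, an output coordinate that meets no rotation gives a row proportional to a coordinate vector, which is too far from the required row. We use this to absorb $O(n)$ terms.

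The following lemma eliminates the constant gates.

**Lemma 7.** Consider an algorithm with $m$ gates and algebraic condition number at most $\kappa$. Put $\Phi(s)=E^TM(s)E$ and $L=\ln\kappa+2$, and suppose $d_m\le D\le L$.

(a) If the algorithm is $\Delta$-integral, then for every $0<\alpha\le\sqrt{1-\Delta^2}\,e^{-D}$ there is an exact $\alpha$-copy of $\Phi(1)$ with $O_\Delta(L(m+n))$ rotations.

(b) For arbitrary constants and every $0<\alpha\le c\,e^{-D}/L$, there is an $\alpha$-copy of $\Phi(1)$ with error $1/16$ and $O(L^2(m+n))$ rotations. Here $c>0$ is absolute.

*Proof.* Take real $t_1,\dots,t_J$ and complex weights $w_j$ with $\alpha\sum_j|w_j|\le1$. We first build a circuit whose input-output block is $\alpha\operatorname{Re}\sum_jw_j\Phi(\iota t_j)$.

In the real representation, $M(\iota t_j)$ followed by the phase $w_j/|w_j|$ on the outputs takes $O(m+n)$ rotations. Distribute the input among $J$ disjoint such circuits with amplitudes $\sqrt{\alpha|w_j|}$, sending any remaining amplitude to a spare register. Collect the real parts of the outputs with the same amplitudes, using a different spare register. This takes $O(J(m+n))$ rotations in total.

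For (a), put $h=\ln(1/\Delta)$ and $J=\lfloor(\ln\kappa)/h\rfloor+1$. The exponents of $\Phi$ lie among the numbers $\lambda_a=d_m-ah$ with $0\le a<J$. For $t_j=2\pi j/(Jh)$, the matrix $J^{-1/2}(e^{\iota\lambda_at_j})_{a,j}$ is unitary. So we can solve $e^{\lambda_a}=\sum_jw_je^{\iota\lambda_at_j}$, and

$$\sum_j|w_j|\le\sqrt J\,\|w\|_2=\Big(\sum_ae^{2\lambda_a}\Big)^{1/2}\le\frac{e^D}{\sqrt{1-\Delta^2}}.$$

Then $\Phi(1)=\sum_jw_j\Phi(\iota t_j)$, and this matrix is real. The weights for (b) are given in the Appendix. ∎

## 4 The Filter

**Proposition 8.** There is an absolute $\alpha_0>0$ such that, for $Q$ as in Theorem 4 and $\alpha\le\alpha_0$, every $\alpha$-copy of $Q$ with error $1/4$ has

$$m=\Omega\!\left(n\log(1/\mu)\,\frac{\sqrt\alpha}{\log^{3/2}(1/\alpha)}\right).$$

Put $\ell=\lfloor\log(1/\mu)\rfloor$. If $\ell\le2\log(1/\alpha)$, the proposition follows from $m\ge n/2$. We therefore assume $\ell>2\log(1/\alpha)$, so that

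$$\sqrt\mu\le\alpha,\qquad \tau:=\frac{\ln(1/\alpha)}{\ell}\le\frac12 .$$

Set $r=1-\tau$.

### 4.1 A circuit close to the identity

Let $U$ be the copy, and put $A=E^TUE$. Add a register of $n$ coordinates, with inclusion map $E'$. Let $R$ apply $U$, swap the first $n$ coordinates with the new register, and apply $U^T$. Thus

$$R=I-2WW^T,\qquad W=(U^TE-E')/\sqrt2 .$$

Let $Z=I-2EE^T$ and $V=ZRZR$. The circuit $V$ has $O(m)$ rotations. Let $q$ be twice their number, so $8n\le q=O(m)$. Delete all coordinates that meet no gate.

Since $W^TE=A/\sqrt2$, we have $\|V-I\|=\|RZ-ZR\|=O(\alpha)$. Also $E'^TRE=A$ and $E^TRE=I-A^TA$, which give

$$E'^TVE=-2A(I-A^TA)=-E'^TV^TE .$$

The matrix

$$Y_1=(I-V)(I+V)^{-1}=(V^T-V)(2I+V+V^T)^{-1}$$

is skew-symmetric, has norm $O(\alpha)$, and satisfies $E'^TY_1E=A+O(\alpha^3)$.

Define $\langle X\rangle=n^{-1}\operatorname{tr}(Q^TE'^TXE)$. Then $|\langle X\rangle|\le\min(\|X\|,\|X\|_1/n)$, and

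$$\langle Y_1\rangle\ge\tfrac34\alpha-O(\alpha^3). \tag{4}$$

### 4.2 Counting poles

Multiply both outputs of every gate of $V$ by $z$, and call the resulting polynomial matrix $V(z)$. It is unitary for $|z|=1$, and $\det V(z)=\pm z^q$. Every coordinate meets a gate, so $V(0)=0$. For $|z|\le1$, Schwarz's lemma and the product rule give

$$\|V(z)\|\le|z|,\qquad\|V'(z)\|_1\le q. \tag{5}$$

Put $Y(z)=(I-V(z))(I+V(z))^{-1}$. This rational function has positive semidefinite Hermitian part in the open disc. It is skew-Hermitian on the circle away from its poles, and $Y(0)=I$. The matrix Herglotz representation is therefore a finite sum:

$$Y(z)=\sum_j\frac{\zeta_j+z}{\zeta_j-z}\,D_j,\qquad \zeta_j=e^{\iota\phi_j},\quad D_j\succeq0 .$$

Write $u_j=|1-\zeta_j|$. These numbers are positive, because $I+V$ is invertible.

**Lemma 9.** We have $\sum_j u_j^{-2}\operatorname{tr}D_j\le q$. For $0<t\le1/2$, we have $\sum_{u_j\le t}\operatorname{rank}D_j\le6qt$.

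*Proof.* Differentiating both expressions for $Y$ at $z=1$ gives

$$\sum_ju_j^{-2}D_j=(I+V)^{-1}V'(1)(I+V)^{-1}.$$

The first claim follows from (5) and $\|(I+V)^{-1}\|\le1$.

For the second, put $g(z)=\det(I+V(z))$. For $|z|>1$, the matrix $V(z)^{-1}=V(1/\bar z)^*$ has norm at most $1/|z|$. Together with (5), this shows that $g$ has degree $q$ and that its roots $\xi_1,\dots,\xi_q$ lie on the unit circle.

Taking residues in $(I+V(z))(I+Y(z))=2I$ gives $(I+V(\zeta_j))D_j=0$. So $\operatorname{rank}D_j$ is at most the multiplicity of $\zeta_j$ as a root of $g$.

By (5) and the inequality $|\det(I+X)|\le e^{\|X\|_1}$, we have $|g(1-t)/g(1)|\le e^{qt}$. Therefore

$$\prod_{a=1}^q\left(1+\frac{t^2}{(1-t)|1-\xi_a|^2}\right)=(1-t)^{-q}\left|\frac{g(1-t)}{g(1)}\right|^2\le e^{4qt}.$$

Each root within distance $t$ of 1 contributes a factor of at least 2. There are thus at most $4qt/\ln2\le6qt$ such roots. ∎

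### 4.3 Proof of Proposition 8

Put

$$\beta=c_1\sqrt{\alpha/\log(1/\alpha)},\qquad\rho=C_1\beta .$$

We choose $C_1$ large, then $c_1$ small, and then $\alpha_0$ small. The constants in $O(\cdot)$ below do not depend on these choices. Suppose, for contradiction, that $q\tau\le\beta n$.

The *filter* is

$$f(z)=\rho\,(\rho I+Y(z))^{-1}=\rho\,(I+V(z))\,\Gamma(z)^{-1},\qquad\Gamma(z)=(1+\rho)I-(1-\rho)V(z).$$

It is analytic, with norm at most 1, on the closed disc. Write $f=f(r)$, which is a real matrix.

Subtracting the pole expansions at $r$ and at 1 gives $Y(r)=Y_1+P+K$, where

$$P=\sum_jp_jD_j,\qquad K=\iota\,\frac{1-r}{1+r}\sum_j\cot(\phi_j/2)\,p_jD_j,\qquad p_j=\frac{1-r^2}{\tau^2+ru_j^2}.$$

Here $P$ is Hermitian and $Y_1+K$ is skew-Hermitian. Taking the two parts of $f$, we obtain

$$fPf^*\preceq\tfrac\rho2(f+f^*)\preceq\rho I, \tag{6}$$

$$fY_1f^*=\tfrac\rho2(f^*-f)-fKf^*. \tag{7}$$

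We estimate the three terms of (7) under $\langle\cdot\rangle$.

**The left side is large.** The resolvent identity gives

$$f-f(1)=2\rho\,\Gamma(r)^{-1}\big(V(r)-V(1)\big)\Gamma(1)^{-1}.$$

Since $\|\Gamma(z)^{-1}\|\le1/(2\rho)$, it follows that $\|f-f(1)\|_1\le q\tau/(2\rho)\le n/(2C_1)$. Also $\|f(1)-I\|\le\|Y_1\|/\rho=O(\alpha/\rho)$. By (4),

$$\langle fY_1f^*\rangle\ge\tfrac34\alpha-O(\alpha^3+\alpha/C_1+\alpha^2/\rho)\ge\alpha/2. \tag{8}$$

**The filter is nearly sparse.** The function $f(z)$ is a power series in $V(z)$ with scalar coefficients. Its Taylor coefficient $f_j$ is thus a weighted sum over paths that meet exactly $j$ gates in the periodically repeated circuit.

Trace such a path backwards from a given coordinate. There are two choices at each gate, and these choices determine the starting coordinate. So each row of $f_j$ has at most $2^j$ nonzero entries. As $\|f_j\|\le1$, we get $|\langle f_j\rangle|\le2^{j/2}\mu$.

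The terms of degree below $\ell$ in $\langle f(z)\rangle$ therefore contribute at most $3\sqrt\mu\le3\alpha$ on the disc. Schwarz's lemma, applied to the remaining terms, gives

$$|\langle f\rangle|\le3\alpha+(1+3\alpha)r^\ell\le5\alpha .$$

The same argument applies to $f^*=f^T$. Hence

$$\tfrac\rho2|\langle f^*-f\rangle|\le5\rho\alpha\le\alpha/8. \tag{9}$$

**The remainder is of second order.** Since $|\cot(\phi_j/2)|\le2/u_j$,

$$\|fKf^*\|_1\le\sum_j\frac{2\tau}{u_j}\operatorname{tr}(f\,p_jD_jf^*).$$

We split the sum into three ranges and use Lemma 9 in each.

* If $u_j>n/q$, use $p_j\le4\tau/u_j^2$. These poles contribute at most $(2\tau q/n)\cdot4\tau q\le8\beta^2n$.
* If $u_j\le\beta^2n/q$, use $\tau p_j\le2$. These poles contribute at most $\sum4u_j^{-1}\operatorname{tr}D_j\le4\beta^2n$.
* The other poles lie in $O(\log(1/\beta))$ intervals $t/2<u_j\le t$, with $t\le n/q$. Within one interval, $\sum f\,p_jD_jf^*$ has rank at most $6qt$. By (6) it has norm at most $\rho$. The interval thus contributes at most $(4\tau/t)\cdot6qt\rho\le24\rho\beta n$.

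Altogether,

$$|\langle fKf^*\rangle|=O\big(C_1\beta^2\log(1/\beta)\big)=O(C_1c_1^2\alpha)\le\alpha/8. \tag{10}$$

The estimates (8)–(10) contradict (7). Hence $q>\beta n/\tau$, which is the claimed bound. ∎

### 4.4 Proof of Theorem 4

By (3), Lemma 7(b) applies with $D=\ln(2\kappa)$. It gives an $\alpha$-copy of $Q$ with error below $1/4$, with $O(L^2m)$ rotations and $\alpha=\Theta(e^{-D}/L)$. We may take $\alpha\le\alpha_0$. Proposition 8 then gives

$$m=\Omega\big(n\log(1/\mu)\,e^{-D/2}/L^4\big),$$

which is the first claim.

If the algorithm is clean, then $ME=EG$ with $\|G-Q\|\le1/8$. By (1), $\Phi(-1)=G^{-T}$, which is within $1/7$ of $Q$. Inverting every constant replaces $\Phi(s)$ by $\Phi(-s)$, and the top exponent $d_m$ by $-v_m$. Since $\min(d_m,-v_m)\le\frac12\ln\kappa$, Lemma 7(b) applies with $D=\frac12\ln\kappa$ to one of the two algorithms. The total error is at most $1/7+1/16<1/4$, and the second claim follows. ∎

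## 5 Geometric Condition Number with Extra Memory

*Proof of Theorem 5.* We use the following result of OpenAI [6], in the form stated in [7, Theorem E(a)]. Over any field, a Kronecker power of order $n$ of a $2\times2$ matrix has a circuit with $O_\varepsilon(n(1+\log n)^{1/2+\varepsilon})$ gates of the form $au+bv$. Take such a real circuit for $F_n$, with distinct output gates.

A *shear* adds $t$ times one coordinate to another. By the singular value decomposition, it consists of two rotations and two constants $\sigma$ and $1/\sigma$, where $1\le\sigma\le1+|t|$.

Give the $j$th circuit gate a work coordinate, and compute there $\delta^j$ times its value, using two shears. For sufficiently small $\delta>0$, all these shears have $|t|\le1$, and the work coordinates together have norm at most $\|x\|$. Now do the following.

1. Rescale the $n$ output work coordinates to their true values.
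2. Add them to a zero register $y$, by shears with $t=1$.
3. Undo the rescaling and the computation of the work coordinates.

The state is now $(x,F_nx,0)$. Repeat the procedure with $y$ as the source, this time subtracting the result from the first register. Since $F_n^2=I$, this gives $(0,F_nx,0)$. Finally, swap the two registers.

Between consecutive shears and rescalings, the state contains an unchanged copy of $x$ or of $F_nx$, and has norm at most $2\|x\|$. Its condition number is then at most 2. Within a shear, this number grows by a factor of at most $\sigma^2\le4$. ∎

## 6 Removing the Extra Memory

*Proof of Theorem 6(a).* By (3) and Lemma 7(a), there is an exact $\alpha$-copy $U$ of $Q=F_n$ with $O(m\log2\kappa)$ rotations. We may take $\alpha=\sin\psi=\Theta(1/\kappa)$ with $\psi\le\pi/32$. Write $s=\sin\psi$ and $c=\cos\psi$.

Add a register with inclusion map $E'$, and define the isometries

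$$\mathbf x=E,\qquad\mathbf y=E'Q,\qquad\mathbf u=U^TEQ .$$

Since $\mathbf x^T\mathbf u=sI$, we can write $\mathbf u=s\mathbf x+c\mathbf g$, where $\mathbf x,\mathbf g,\mathbf y$ are isometries with mutually orthogonal ranges. We treat them as an orthonormal frame in three dimensions.

Conjugating $n$ parallel rotations by $U$ gives any rotation of the $(\mathbf u,\mathbf y)$-plane. Conjugating further by $Z=I-2EE^T$ gives any rotation of the $(Z\mathbf u,\mathbf y)$-plane.

The quarter turn that takes $\mathbf u$ to $\mathbf y$ maps $\mathbf x$ to $c^2\mathbf x-cs\,\mathbf g+s\mathbf y$. The component of this unit vector along $c\mathbf x+s\mathbf g$ is $c\cos2\psi$. The unit vector

$$\mathbf v=\cos2\psi\,\mathbf x+\sin2\psi\,\mathbf y$$

has the same component. As $c\mathbf x+s\mathbf g$ is normal to the $(Z\mathbf u,\mathbf y)$-plane, a rotation of that plane takes the first vector to $\mathbf v$.

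We thus have a circuit $T$ with $T\mathbf x=\mathbf v$. The product $TZT^TZ$ is the reflection along $\mathbf x$ followed by the reflection along $\mathbf v$. It equals $X_\theta(Q)$ on the two registers, where $\theta=4\psi$. It is *the identity on all other coordinates*, whatever they contain. It has $m'=O(m\log2\kappa)$ rotations, and we may assume that it uses $N'\le2m'$ coordinates.

Let $k$ be the least power of two with $2kn\ge N'$. Take $k$ pairs of registers, and run the circuit on each pair in turn, borrowing the other pairs as memory. This computes $X_\theta(I_k\otimes F_n)$. Conjugating by $F_k\otimes I_n$ on the second half of the coordinates gives $X_\theta(F_{kn})$.

The total is $km'+kn\log k$ rotations. This is $O(km')$, because $k=O(m'/n)$. Take $n'=kn$. ∎

*Proof of Theorem 6(b).* The map

$$g\longmapsto\begin{pmatrix}g_{11}I&g_{12}F_n\\ g_{21}F_n&g_{22}I\end{pmatrix}$$

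is multiplicative on $2\times2$ matrices. It sends the rotation $R_\theta$ to $X_\theta(F_n)$. Put

$$S_a=\begin{pmatrix}a&0\\0&1/a\end{pmatrix},\qquad H_w=\begin{pmatrix}0&-1\\1&w\end{pmatrix}.$$

Direct multiplication gives

$$R_\theta S_{\tan\theta}R_\theta=H_{2\cot2\theta},\qquad S_aH_wS_a=H_{w/a^2},\qquad H_{1/2}H_1H_1H_{1/2}=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

So eight runs of $X_\theta(F_n)$ and twelve layers $S_a$, each with $|\ln a|=O(\log(1/\theta))$, compute $(x,y)\mapsto(F_ny,-F_nx)$. One more layer of rotations gives $F_{2n}$.

It remains to make the constants powers of $\Delta$. As $\phi$ goes from $0$ to $\pi/2$, the norm of $S_{\Delta^j}R_\phi S_{\Delta^j}$ moves continuously from $\Delta^{-2j}$ to 1. Hence, for a suitable $j=O(\log(1/\theta))$ and a suitable $\phi$, this matrix equals $S_a$ up to rotations on both sides. We use this factorization on each coordinate pair $(x_i,y_i)$.

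There are now $O(1)$ layers of constant gates, and each constant has logarithm $O(\log(1/\theta))$ in absolute value. Thus $d_t-v_t=O(\log(1/\theta))$ for every $t$. ∎

## 7 The Main Conjecture and Future Work

**Corollary 10.** Fix $\Delta\in(0,1)$. The following statements are equivalent.

1. For some constant $p$, exact in-place $\Delta$-integral algorithms for $F_n$ with algebraic condition number $\kappa$ need $\Omega(n\log n/\log^p2\kappa)$ gates.
2. For some constant $p$, the same bound holds with extra memory.
3. For some constant $p$, the matrices $X_\theta(F_n)$ with $0<\theta\le\pi/8$ need $\Omega(n\log n/\log^p(1/\theta))$ rotations.

*Proof.* Statement 2 contains statement 1. Theorem 6(b) shows that 1 implies 3. Theorem 6(a) shows that 3 implies 2, with $p$ increased by one. ∎

In particular, Conjecture 1 implies the small-angle lower bound suggested in [5]. That lower bound in turn limits the speedup of exact $\Delta$-integral Walsh–Hadamard algorithms to $O(\log^2 2\kappa)$, even with extra memory.

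We leave the following problems open.

* Improve the exponent $1/2$ in Proposition 8. The proof of Theorem 4 would carry any improvement over to the algebraic condition number.
* Remove the factor $\log2\kappa$ from Theorem 6(a), or extend that theorem to arbitrary real constants.

## References

[1] N. Ailon. A lower bound for Fourier transform computation in a linear model over 2×2 unitary gates using matrix entropy. *Chicago J. Theor. Comput. Sci.*, 2013.

[2] N. Ailon. An $\Omega((n\log n)/R)$ lower bound for Fourier transform computation in the $R$-well conditioned model. *ACM Trans. Comput. Theory* 8(1), 2016.

[3] N. Ailon. Paraunitary matrices, entropy, algebraic condition number and Fourier computation. arXiv:1609.03278.

[4] N. Ailon and G. Yehuda. The complexity of computing (almost) orthogonal matrices with $\varepsilon$-copies of the Fourier transform. arXiv:1604.02557.

[5] N. Ailon. A lower bound for small Fourier components in orthogonal computation. arXiv:2612.26900.

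[6] OpenAI. Preprint on linear circuits for finite abelian Fourier transforms, November 2026, as quoted in [5] and [7].

[7] T. S. Tomar. Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth. arXiv:2612.00720.

[8] A. Childs and N. Wiebe. Hamiltonian simulation using linear combinations of unitary operations. *Quantum Inf. Comput.* 12, 2012.

[9] A. Gilyén, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019.

[10] C. H. Bennett. Logical reversibility of computation. *IBM J. Res. Dev.* 17, 1973.

## Appendix: Algorithms That Are Not Integral

We give the weights for Lemma 7(b). Write $d=d_m$, so that the exponents of $\Phi$ lie in $[d-L,d]$. Let $k=\lceil CL\rceil$ for a large absolute constant $C$.

Let $\chi$ be the indicator of $[d-L-\frac12,d+\frac12]$, convolved $k$ times with the uniform density on $[-\frac1{2k},\frac1{2k}]$. Then $\chi=1$ on $[d-L,d]$, and $\chi$ vanishes outside an interval of length $\Lambda=L+2$. On that interval, expand

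$$e^\lambda\chi(\lambda)=\sum_{j\in\mathbb Z}w_je^{\iota\lambda t_j},\qquad t_j=2\pi j/\Lambda .$$

With $\sigma=1-\iota t_j$, the coefficients are

$$w_j=\frac{e^{\sigma(d+1/2)}-e^{\sigma(d-L-1/2)}}{\Lambda\sigma}\left(\frac{\sinh(\sigma/2k)}{\sigma/2k}\right)^k,$$

and therefore

$$|w_j|\le\frac{2e^{d+1}}{\Lambda|\sigma|}\min\{1,(2k/|\sigma|)^k\}.$$

The series converges absolutely. Applying it to each of the finitely many exponents of $\Phi$ gives

$$\Phi(1)=\sum_jw_j\Phi(\iota t_j).$$

Keep the $O(L^2)$ terms with $|t_j|\le4k$. Their weights have total modulus $O(e^d\log 2k)=O(e^DL)$. The discarded weights have total modulus $O(e^d2^{-k})$, which is at most $1/16$ because $d\le L$ and $C$ is large. Since $\|\Phi(\iota t)\|\le1$ for real $t$, the truncation error is at most $1/16$. The circuit built in the proof of Lemma 7 now gives part (b). ∎
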